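\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\zpos}{0^{+}}
\newcommand{\zneg}{0^{-}}

\begin{document}

\title{Latching the Fourth State: Sharp Dead-Zone\\
Escape Times for Coupled Ternary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signed-Zero Ternary (SZT) quantization was proposed with the claim that a
weight under a restoring force of rate $\kappa$ leaves the dead zone in mean
time $1/\kappa$. We show that the true time has an extra logarithmic factor,
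and that it can be exponential when the minimizer is off center. We then change
only the encoder, so that the sign of zero records whether a weight has ever
left the dead zone. From a random start, this rule gives average escape time
$O(1/\kappa)$ for any number of coupled weights under discrete SGD on smooth,
strongly convex losses with bounded partial derivatives. From a fixed start
with noisy gradients, it attains the optimal logarithmic rate, including the
leading constant. With a quantized forward pass and weight decay, the
$O(1/\kappa)$ bound holds for each weight of an arbitrary network.
\end{abstract}

\section{Introduction}

A ternary quantizer maps every latent weight in the \emph{dead zone}
$[-\Delta,\Delta]$ to zero. Uhlmann \cite{szt} proposed spending the spare
2-bit code word on a second zero, and multiplying the gradient inside the dead
zone by the sign of that zero. His dead-zone escape time theorem concerns one
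weight, modeled by a centered Ornstein--Uhlenbeck (OU) process of rate $\kappa$
started at $0$. It asserts a mean escape time that is exponentially large under
balanced ternary (BT) and equal to $1/\kappa$ under Signed-Zero Ternary (SZT).

The assertion for SZT is false, and we compute the correct value. We then
introduce \emph{Latched Signed-Zero} (LSZ), which has the same code words,
decoder and surrogate gradient as SZT. For LSZ we prove an escape theorem that
needs no diffusion approximation, allows arbitrarily many interacting weights,
and places no condition on the location of the minimizer. Lower bounds show
that its rates are optimal among surrogate Jacobians of magnitude at most one.

\subsection{Motivation: why the sign should be latched}

Reversing a gradient turns a restoring force into a repelling one. SZT reverses
it on the negative half of the dead zone only, so a minimizer in the positive
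half remains a trap. Reversing it permanently on the whole zone would make
every minimizer there unstable. LSZ reverses the gradient of a weight until its
first escape, and then returns that weight to ordinary descent.

The difficulty lies in the coupling, because weights that are already
descending might stabilize those that are still ascending. For example, take a
quadratic loss with Hessian
$H=\left(\begin{smallmatrix}1&2\\2&3\end{smallmatrix}\right)$, which is strongly
convex in each coordinate separately. If the first weight ascends and the
second descends, the drift matrix $\operatorname{diag}(1,-1)H$ has the double
eigenvalue $-1$, so the origin is attracting. We show that joint strong
convexity prevents this, whatever the order in which the weights are released.

\subsection{Related work}

The closest work is \cite{szt}, from which we take the four-state alphabet and
the signed form of the straight-through estimator (STE) \cite{ste}. We know of
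no later correction or extension of its escape theorem. Tequila \cite{tequila}
treats dead-zone trapping empirically by changing the forward pass, and
\cite{redo} revives inactive neurons by reinitializing them. High-dimensional
limits of ordinary STE training are derived in \cite{iks}.

Logarithmic exit times from an unstable equilibrium go back to Kifer
\cite{kifer}; see \cite{yhl,dud} for their role in SGD. Such results concern
the first exit of the whole vector from a neighborhood. Here that event is the
escape of just \emph{one} weight, and repeating such an estimate for each of
$k$ weights would cost a factor $k$. Our bound on the average escape time has
no such factor.

The proofs adapt several known ideas. Comparing two runs to show that the set
of trapped starting points is thin is the method of Jin et al.\ \cite{jin}.
Cheung and Piliouras \cite{cp} use volume growth to force exit in zero-sum
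games. Increasing indefinite quadratic forms are a standard tool of hyperbolic
dynamics \cite{lew}. Spreading a shift over many noise increments, at a cost in
relative entropy, underlies shift Harnack inequalities \cite{wang,ac}. The new
step is an expansion inequality in which every coordinate is read \emph{at its
own escape time}. It makes the sum over all escape schedules factorize.

Section~\ref{sec:def} defines the rule, Section~\ref{sec:adv} states the
results, and Section~\ref{sec:disc} discusses their limits. Full proofs are in
the appendices.

\paragraph{Scope of analysis.}
The threshold and the decoding scale are fixed. We study two gradient models.
The \emph{latent} model evaluates gradients at the latent weights and
generalizes the OU proxy of \cite{szt}. The \emph{decoded} model evaluates them
at the ternary weights, as quantization-aware training does, and obtains its
restoring force from weight decay.

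\section{Signed-Zero Ternary (SZT) vs.\ Latched Signed-Zero (LSZ)}
\label{sec:def}

\subsection{Formal definition of the quantizer}

There are $d$ latent weights in the box $\mathcal B=[-R,R]^d$, where
$R>\Delta$. Each has a code in $\{-1,\zneg,\zpos,+1\}$, and both zeros decode
to $0$. SZT selects between the zeros by the current sign of the weight.

LSZ starts from a set $D$ of $k\ge1$ weights in the dead zone, by default all
of them, and gives them the code $\zneg$. Any other weight in the dead zone
starts at $\zpos$, and those outside start at $\pm1$. For $n\ge1$,
\begin{equation}
q_{n,i}=\begin{cases}
\sgn(w_{n,i}), & |w_{n,i}|>\Delta,\\
\zneg, & |w_{n,i}|\le\Delta\text{ and }q_{n-1,i}=\zneg,\\
\zpos, & \text{otherwise}.
\end{cases}
\end{equation}
We call a weight \emph{dormant} while its code is $\zneg$.

\subsection{Deterministic straight-through update}

Let $S_n$ be the diagonal matrix of \emph{gains}, with entry $-1$ where
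$q_{n,i}=\zneg$ and $+1$ elsewhere. This is the surrogate Jacobian of
\cite{szt}; BT uses $S_n=I$. Given a step size $\alpha$ and a stochastic
gradient $g_n$, the update is
\begin{equation}\label{eq:update}
z_n=w_{n-1}-\alpha S_{n-1}g_n,\qquad w_n=\operatorname{clip}(z_n),
\end{equation}
where each coordinate is clipped to $[-R,R]$. The escape times and their mean
are
\[
\tau_i=\inf\{n\ge1:|w_{n,i}|>\Delta\},\qquad
\overline T=\frac1k\sum_{i\in D}\E\tau_i .
\]
One step corresponds to time $\alpha$ in the OU proxy. Thus time $1/\kappa$
corresponds to $1/(\alpha\kappa)$ steps.

\subsection{Implementation note: only the encoder changes}

The encoder reads the previous 2-bit code, which must therefore be kept between
steps. It uses no counter, random number or new hyperparameter. Matrix
multiplications still see the alphabet $\{-1,0,+1\}$.

\section{Analytical Advantages of LSZ}\label{sec:adv}

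Throughout, $\eta=\alpha\kappa\in(0,1]$ and $\|\cdot\|$ is the Euclidean norm.
Each result names the assumptions it uses.

\begin{assumption}[Latent model]\label{as:latent}
We have $g_n=\nabla f_n(w_{n-1})$, where the mini-batch losses $f_n$ are random
$C^2$ functions with $\kappa I\preceq\nabla^2f_n\preceq LI$ on $\mathcal B$.
Moreover $\alpha L\le1$, and $\E\sup_{\mathcal B}|\partial_if_n|\le G$ for all
$n$ and $i$.
\end{assumption}

The losses need not be independent or identically distributed. The bound $G$
plays the role of the per-weight Lipschitz assumption in \cite{szt}.

\begin{assumption}[Decoded model]\label{as:decoded}
We have $g_n=\psi_n+\kappa w_{n-1}$, where $\psi_n$ is any measurable function
of the data stream and the code vectors $q_0,\dots,q_{n-1}$.
\end{assumption}

This allows any architecture and any loss. The vector $\psi_n$ may be the
gradient at the decoded weights, or a momentum or Adam direction computed from
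such gradients.

\begin{assumption}[Random start]\label{as:start}
Given the data stream (including all the losses $f_n$) and the initial weights
outside $D$, the variables $w_{0,i}\in[-\Delta,\Delta]$, $i\in D$, are
independent and have densities bounded by $p$.
\end{assumption}

For an i.i.d.\ symmetric unimodal prior $p_0$ with dead-zone mass $P_0$, as in
\cite{szt}, this holds conditionally on $D$ with $p=p_0(0)/P_0$.

\begin{assumption}[Noisy gradients]\label{as:noise}
The start $w_0$ is any fixed point, and $\alpha L\le1/8$. The losses are
$f_n(w)=\varphi_n(w)+\langle\xi_n,w\rangle$, where the $\xi_n$ are i.i.d.\ and
independent of $(\varphi_n)$. For some $s>0$,
\[
\KL\bigl(\operatorname{law}(\xi_1)\,\|\,\operatorname{law}(\xi_1+v)\bigr)
\le\frac{\|v\|^2}{2s^2}\qquad\text{for all }v\in\R^d.
\]
\end{assumption}

Gaussian noise with covariance at least $s^2I$ qualifies. So do independent
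Student-$t$ coordinates, for a suitable $s$, because their log-density has a
bounded second derivative. Infinite variance is therefore allowed.

\subsection{The scalar proxy: corrected escape times}

With a gain $h=\pm1$, the OU proxy is $dW=h\,(-\kappa W\,dt+\sigma\,dB)$ with
$W_0=0$. Until escape, $h=1$ for BT, $h=\sgn(W)$ for SZT, and $h=-1$ for LSZ.
The dimensionless barrier is $\lambda=\Delta\sqrt\kappa/\sigma$. For discrete
SGD we use the same notation with $\sigma=s\sqrt\alpha$.

\begin{proposition}[Exact proxy times]\label{prop:ou}
Put $A_\pm=\int_0^\lambda e^{\pm y^2}dy$ and
$T_\pm=2\int_0^\lambda\!\int_0^y e^{\pm(y^2-x^2)}\,dx\,dy$. Then
\[
\kappa\E\tau_{\rm BT}=T_+,\qquad
\kappa\E\tau_{\rm LSZ}=T_-,\qquad
\kappa\E\tau_{\rm SZT}=\frac{A_-T_++A_+T_-}{A_++A_-}.
\]
As $\lambda\to\infty$, we have $T_+\sim\sqrt\pi e^{\lambda^2}/(2\lambda)$,
$T_-=\ln\lambda+O(1)$, and $\kappa\E\tau_{\rm SZT}=T_-+\pi/2+o(1)$.
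\end{proposition}

In particular, the identity $\E\tau_{\rm SZT}=1/\kappa$ fails. Its derivation
in \cite{szt} uses the drift $-\kappa\sgn(W)|W|$, which equals the BT drift.
The SZT surrogate actually produces $-\kappa|W|$. Even the logarithmic rate
depends on the minimizer being centered.

\begin{proposition}[Off-center trap]\label{prop:trap}
Let $d=1$ and $f_n(w)=\frac\kappa2(w-\frac\Delta2)^2+\xi_nw$, with i.i.d.\
$\xi_n\sim\mathcal N(0,s^2)$. Let $w_0$ be independent and uniform on the dead
zone. Under both BT and SZT,
\[
\E\tau\ge\tfrac1{16}e^{\lambda^2/32}.
\]
\end{proposition}

\subsection{Mean-first-passage analysis: coupled weights}

Define
\[
r=\tfrac12\ln(1+2\eta-\eta^2),\qquad
\Phi(\Lambda)=\Lambda+\ln(1+\Lambda)+2.
\]
Concavity in $\eta$ gives $\eta/3\le r\le\eta$, and $r=\eta-O(\eta^2)$. The
following is our main result.

\begin{theorem}[Dead-zone escape time]\label{thm:main}
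Under Assumption~\ref{as:latent}, LSZ satisfies
\begin{equation}\label{eq:main}
\boxed{~\overline T\le\frac{\Phi(\Lambda)}{r}
\le\frac{3\,\Phi(\Lambda)}{\alpha\kappa}~}
\end{equation}
for every $d$ and $D$, in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:start} holds, and $\Lambda=\ln(9pG/\kappa)$.
\item[(b)] Assumption~\ref{as:noise} holds, and
\[
\Lambda=\ln\frac{64(G+2s)\sqrt L}{s\kappa\sqrt\alpha}
=\ln\lambda+\ln\left(\frac{64(G+2s)}{\kappa\Delta}\sqrt{\frac L\kappa}\right).
\]
\end{enumerate}
\end{theorem}

In case (a), $\Lambda$ does not involve $\alpha$, $L$, $d$ or $k$, so
$\alpha\overline T=O(1/\kappa)$ with a constant depending only on $pG/\kappa$.
In case (b), letting $\alpha\to0$ with $\kappa,L,G,s,\Delta$ fixed gives,
uniformly in the dimension and the start,
\begin{equation}\label{eq:asym}
\alpha\kappa\overline T\le\ln\lambda+\ln\ln\lambda+O(1).
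\end{equation}

\begin{proof}[Outline (full proof in Appendix~\ref{app:main})]
Compare two runs with the same escape times. Their squared distance in the
dormant coordinates, minus that in the other coordinates, grows by a factor
$e^{2r}$ per step, apart from a loss at each escape. At the end it is
nonpositive, so the losses must absorb all of the growth. This shows that the
map from starting points to escape positions is strongly expanding. Each escape
position lies within one step of a threshold, so the probability of a schedule
is bounded by a product with one factor per weight. In case (b), a random shift
of the early noise takes the place of the random start.
\end{proof}

\begin{proposition}[Optimality]\label{prop:lower}
Allow the gains in \eqref{eq:update} to be arbitrary numbers in $[-1,1]$,
chosen from the entire past before the current mini-batch is drawn. Let
$f_n(w)=\frac\kappa2\|w\|^2+\langle\xi_n,w\rangle$.
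\begin{enumerate}
\item[(a)] If $\xi_n=0$ and $w_0$ is uniform on $[-\Delta,\Delta]^d$, then
$\alpha\kappa\E\tau_i\ge1$ for every $i$.
\item[(b)] If the $\xi_n$ are i.i.d.\ $\mathcal N(0,s^2I)$ and $w_0=0$, then
$\alpha\kappa\E\tau_i\ge\ln\lambda-\frac14$ for every $i$.
\end{enumerate}
\end{proposition}

Thus the order in Theorem~\ref{thm:main}(a) and the leading constant in
\eqref{eq:asym} cannot be improved, even with unlimited memory. Part (b) also
shows that no rule of this type achieves time $O(1/\kappa)$ from the origin.

\subsection{Quantized forward pass: every weight of every network}

In the decoded model, the rest of the network cannot see where a dormant weight
lies within the dead zone. This gives a bound for each weight, with no
convexity, smoothness or moment condition.

\begin{theorem}[Per-weight escape]\label{thm:decoded}
Under Assumptions~\ref{as:decoded} and~\ref{as:start}, LSZ satisfies, for every
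$i\in D$ and $n\ge0$,
\[
\Pr(\tau_i>n)\le2p\Delta\,(1+\eta)^{-n},\qquad
\E\tau_i\le1+\frac{1+\ln(2p\Delta)}{\ln(1+\eta)}.
\]
For a uniform start,
\begin{equation}\label{eq:uniform}
\boxed{~\E\tau_i\le1+\frac1{\alpha\kappa}.~}
\end{equation}
\end{theorem}

By Proposition~\ref{prop:lower}(a), the bound \eqref{eq:uniform} is optimal to
within one step. It applies to the example of Proposition~\ref{prop:trap}, with
$\psi_n=\xi_n-\kappa\Delta/2$. There LSZ needs $O(1/\alpha)$ steps, while BT
and SZT need $e^{\Omega(1/\alpha)}$.

Replacing $\psi_n$ by $S_{n-1}\psi_n$ preserves Assumption~\ref{as:decoded}.
The theorem therefore also covers the variant that reverses only the weight
decay and always descends along the data gradient.

\subsection{Convergence: the last weight and iteration complexity}

\begin{corollary}[Escape followed by convergence]\label{cor:conv}
Suppose Assumptions~\ref{as:latent} and~\ref{as:noise} hold with i.i.d.\
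$\varphi_n$. Let $M=\lceil e\,\Phi(\Lambda)/r\rceil$, with $\Lambda$ as in
Theorem~\ref{thm:main}(b). Then
\begin{equation}\label{eq:last}
\Pr\Bigl(\max_{i\in D}\tau_i>n\Bigr)\le k\,e^{-\lfloor n/M\rfloor}.
\end{equation}
Suppose also that $f=\E f_1$ is finite, with minimizer $w^\star$ on
$\mathcal B$, and that
$V=\E\|\nabla f_1(w^\star)-\nabla f(w^\star)\|^2<\infty$. Then
\begin{equation}\label{eq:conv}
\E\|w_{2n}-w^\star\|^2\le
4R^2d\bigl(ke^{-\lfloor n/M\rfloor}+e^{-\eta n}\bigr)+\frac{2\alpha V}\kappa .
\end{equation}
\end{corollary}

With $\alpha=\min\{1/(8L),\,\kappa\varepsilon/(4V)\}$, the mean-squared error
is at most $\varepsilon$ after
\[
O\!\left(\Bigl(\frac L\kappa+\frac V{\kappa^2\varepsilon}\Bigr)\,\Lambda\,
\ln\Bigl(2+\frac{d^2R^2}\varepsilon\Bigr)\right)
\]
steps. If $w^\star$ is interior, the excess risk is then at most
$L\varepsilon/2$. This is the usual SGD complexity up to logarithmic factors,
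and it holds even when $w^\star$ lies in the dead zone.

\section{Discussion}\label{sec:disc}

\subsection{Escape time vs.\ final loss}

LSZ ensures that each initially dead weight soon takes a nonzero forward value.
It does not ensure that this value is useful. In the latent model BT is
ordinary projected SGD, so Corollary~\ref{cor:conv} says that forced escape is
cheap, not that it accelerates optimization. The effect on the accuracy of
trained networks is an empirical question that we have not tested.

\subsection{Remaining gaps}

Theorem~\ref{thm:main} bounds the average over weights, and \eqref{eq:last}
pays a further factor of order $\ln k$ for the last one. We do not know whether
every individual weight satisfies \eqref{eq:main} in the latent model. The
constant $G$ enters only through its logarithm, but it can grow with $d$ in a
particular family of losses. We leave open whether this dependence, or the term
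$\ln\ln\lambda$ in \eqref{eq:asym}, can be removed.

\section{Conclusion}

Using the fourth code word to remember whether a weight has escaped gives:
\begin{itemize}
\item average escape time $O(1/\kappa)$ for coupled weights from a random start
(Theorem~\ref{thm:main}(a));
\item the optimal worst-case time $(1+o(1))\kappa^{-1}\ln\lambda$ from a fixed
start (Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:lower});
\item a per-weight bound for arbitrary networks with weight decay, optimal to
one step for a uniform start (Theorem~\ref{thm:decoded});
\item the SGD convergence rate in the latent model, up to logarithmic factors
(Corollary~\ref{cor:conv}).
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a horizon $N$. The \emph{schedule} of a run is $t=(t_i)_{i\in D}$, where
$t_i=\min(\tau_i,N)$. It determines $S_0,\dots,S_{N-1}$: the $i$th entry of
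$S_n$ is $-1$ exactly when $i\in D$ and $n<t_i$. In this appendix we use the
same rule at $n=N$, so that $S_N=I$.

For two runs with the same schedule, write
\[
\delta_n=w_n-w_n',\qquad \zeta_n=z_n-z_n',\qquad
Q_n=-\delta_n^\top S_n\delta_n .
\]
Clipping gives $|\delta_{n,i}|\le|\zeta_{n,i}|$ for every $i$. If $i\in D$ and
$n<t_i$, neither run is clipped in coordinate $i$, so
$\delta_{n,i}=\zeta_{n,i}$.

\subsection{Expansion at the escape times}

\begin{lemma}\label{lem:expand}
Let $0\le m<N$. If two runs have the same schedule and use the same losses at
steps $m+1,\dots,N$, then
\[
Q_m\le2\sum_{i\in D:\,t_i>m}e^{-2r(t_i-m)}\zeta_{t_i,i}^2 .
\]
\end{lemma}

\begin{proof}
Fix $m<n\le N$, and abbreviate $\delta=\delta_{n-1}$ and $S=S_{n-1}$. The
gradients of the two runs differ by $H\delta$, where $H$ is the average of
$\nabla^2f_n$ over the segment joining them. Hence
$\zeta_n=\delta-\alpha SH\delta$. Since $S^2=I$ and $S\preceq I$,
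\begin{align*}
-\zeta_n^\top S\zeta_n
&=Q_{n-1}+2\alpha\,\delta^\top H\delta-\alpha^2(H\delta)^\top S(H\delta)\\
&\ge Q_{n-1}+\delta^\top(2\alpha H-\alpha^2H^2)\delta\\
&\ge Q_{n-1}+(2\eta-\eta^2)\|\delta\|^2\ \ge\ e^{2r}Q_{n-1}.
\end{align*}
The last line uses that the eigenvalues of $\alpha H$ lie in $[\eta,1]$, where
$2x-x^2$ is increasing, and that $\|\delta\|^2\ge Q_{n-1}$.

Replacing $S_{n-1}$ by $S_n$ lowers the left side by
$2\sum_{i:t_i=n}\zeta_{n,i}^2$. Replacing $\zeta_n$ by $\delta_n$ then cannot
lower it, because clipping shrinks only coordinates that enter with a negative
sign. Therefore
\[
Q_n\ge e^{2r}Q_{n-1}-2\sum_{i:\,t_i=n}\zeta_{n,i}^2 .
\]
Multiply by $e^{-2r(n-m)}$, sum over $n$, and use $Q_N=-\|\delta_N\|^2\le0$.
\end{proof}

\subsection{Summing over schedules}

\begin{lemma}\label{lem:count}
Let a run be a measurable function of a random vector $x\in\R^D$ whose density
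is at most $p^k$. Suppose that $|g_{n,i}|\le\Gamma_{n,i}$ for constants
$\Gamma_{n,i}$. Suppose also that there are constants $c(n)>0$ such that any
$x,x'$ with the same schedule $t$ satisfy
\begin{equation}\label{eq:hyp}
\|x-x'\|^2\le\sum_{i\in D}c(t_i)^2\zeta_{t_i,i}^2 .
\end{equation}
Then, for every $\theta$, we have
$\E\exp(\theta\sum_{i\in D}t_i)\le\prod_{i\in D}Z_i$, where
\[
Z_i=p\sum_{n=1}^Ne^{\theta n}c(n)\,\ell_{n,i},\qquad
\ell_{n,i}=2\alpha\Gamma_{n,i}+2\Delta\,\mathbf 1_{\{n=N\}} .
\]
\end{lemma}

\begin{proof}
Let $E_t$ be the set of $x$ with schedule $t$. On this set
$|w_{t_i-1,i}|\le\Delta$, so $|z_{t_i,i}|\le\Delta+\alpha\Gamma_{t_i,i}$. If
$t_i<N$, then also $|z_{t_i,i}|>\Delta$. In either case $z_{t_i,i}$ lies in a
fixed set of length $\ell_{t_i,i}$.

By \eqref{eq:hyp}, the map $x\mapsto(c(t_i)z_{t_i,i})_{i\in D}$ is injective on
$E_t$ and has a $1$-Lipschitz inverse. A $1$-Lipschitz map between subsets of
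$\R^k$ does not increase Lebesgue outer measure. Hence
\[
\Pr(x\in E_t)\le\prod_{i\in D}p\,c(t_i)\,\ell_{t_i,i}.
\]
Multiply by $e^{\theta\sum_it_i}$ and sum over $t\in\{1,\dots,N\}^D$.
\end{proof}

In both cases of the theorem we take $\theta=r\Lambda/(1+\Lambda)$, so that
\begin{equation}\label{eq:geom}
\sum_{j\ge1}e^{-(r-\theta)j}\le\frac1{r-\theta}=\frac{1+\Lambda}r .
\end{equation}
It suffices to check that $\Lambda>0$ and to prove
\begin{equation}\label{eq:goal}
\theta\,\overline T\le\Lambda+\ln(1+\Lambda).
\end{equation}
Indeed, multiplying by $1+1/\Lambda$ and using $\ln(1+\Lambda)\le\Lambda$ gives
$r\overline T\le\Phi(\Lambda)$.

\subsection{Random start: case (a)}

Strong convexity along a coordinate segment of length $2\Delta$ gives
$G\ge\kappa\Delta$. Also $p\ge1/(2\Delta)$, so $\Lambda>0$.

Condition on the losses and on the initial weights outside $D$. Take
$x=(w_{0,i})_{i\in D}$ and $\Gamma_{n,i}=\sup_{\mathcal B}|\partial_if_n|$.
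Since $Q_0=\|x-x'\|^2$, Lemma~\ref{lem:expand} with $m=0$ gives \eqref{eq:hyp}
with $c(n)=\sqrt2\,e^{-rn}$. Apply Lemma~\ref{lem:count} and Jensen's
inequality, first conditionally and then over the conditioning variables:
\[
\theta\sum_{i\in D}\E t_i\le\sum_{i\in D}\E\ln Z_i\le\sum_{i\in D}\ln\E Z_i .
\]
By \eqref{eq:geom} and $r\ge\alpha\kappa/3$,
\[
\E Z_i\le\frac{6\sqrt2\,pG}\kappa(1+\Lambda)
+2\sqrt2\,p\Delta\,e^{-(r-\theta)N}.
\]
Let $N\to\infty$. Since $6\sqrt2<9$, monotone convergence gives
\eqref{eq:goal}. \qed

\subsection{Fixed start: case (b)}

Put $K=\lfloor1/(8\alpha L)\rfloor\ge1$ and take $N>K$. Then
\begin{equation}\label{eq:K}
\frac1{16\alpha L}\le K\le\frac1{8\alpha L}\le\frac1{8r},
\qquad \ln K<2\Lambda .
\end{equation}
The last inequality follows from
$e^{2\Lambda}\ge L/(\alpha\kappa^2)\ge1/(\alpha L)$, and it shows that
$\Lambda>0$. Define
\[
\gamma(n)=\begin{cases}K/n,&n\le K,\\ e^{-r(n-K)},&n>K.\end{cases}
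\]

\begin{lemma}[Expansion under a noise shift]\label{lem:shift}
Fix $w_0$ and losses $f_n^\circ$ satisfying the Hessian bounds. For
$u\in\R^D\subseteq\R^d$, run LSZ on the losses
\begin{equation}\label{eq:shift}
f_n^\circ(w)+\mathbf 1_{\{n\le K\}}\frac{\langle u,w\rangle}{\alpha K}.
\end{equation}
Then \eqref{eq:hyp} holds with $x=u$ and $c(n)=3\gamma(n)$.
\end{lemma}

\begin{proof}
Let $u,u'$ have the same schedule. Put $a=u-u'$ and
$e_n=\nabla f_n^\circ(w_{n-1})-\nabla f_n^\circ(w_{n-1}')$. For $n\le K$,
\begin{equation}\label{eq:diff}
\zeta_n=\delta_{n-1}-S_{n-1}(\alpha e_n+a/K),\qquad
\|e_n\|\le L\|\delta_{n-1}\| .
\end{equation}
Since $\delta_0=0$ and $(1+\alpha L)^K\le e^{1/8}<8/7$, iteration gives
$\|\delta_n\|\le\frac87\frac nK\|a\|$ for $n\le K$. Define $b\in\R^d$ by
$b_i=\alpha\sum_{n=1}^K(K/n)|e_{n,i}|$. The triangle inequality gives
\[
\|b\|\le\tfrac87\alpha KL\|a\|\le\tfrac17\|a\| .
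\]

For $i\in D$, put $m_i=\min(t_i,K)$ and $y_i=(K/m_i)\zeta_{m_i,i}$. Put $y_i=0$
outside $D$. Coordinate $i\in D$ has gain $-1$ in its first $m_i$ updates and
is not clipped before step $m_i$. Thus \eqref{eq:diff} gives
\[
y_i=a_i+\alpha\frac K{m_i}\sum_{n=1}^{m_i}e_{n,i}.
\]
It follows that $|y_i-a_i|\le b_i$ for all $i$, so $\|y\|\ge\frac67\|a\|$.

Let $J=\{i\in D:t_i>K\}$, and let $J^c$ be its complement in $\{1,\dots,d\}$.
On $J$ we have $\delta_{K,i}=y_i$. For every $i$, summing \eqref{eq:diff} in
absolute value gives $|\delta_{K,i}|\le|a_i|+b_i\le|y_i|+2b_i$. Therefore
\begin{align*}
Q_K&\ge\|y_J\|^2-2\|y_{J^c}\|^2-8\|b\|^2\\
&=\|y\|^2-8\|b\|^2-3\|y_{J^c}\|^2
\ \ge\ \tfrac47\|a\|^2-3\|y_{J^c}\|^2 .
\end{align*}
After step $K$ the two runs use the same losses. Lemma~\ref{lem:expand} with
$m=K$ gives $Q_K\le2\sum_{i\in J}\gamma(t_i)^2\zeta_{t_i,i}^2$. Since
$y_i=\gamma(t_i)\zeta_{t_i,i}$ on $D\setminus J$, we obtain
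\[
\tfrac47\|a\|^2\le3\sum_{i\in D}\gamma(t_i)^2\zeta_{t_i,i}^2 .
\]
The claim follows because $21/4<9$.
\end{proof}

\paragraph{Change of measure.}
Enlarge the original probability law $P$ by an independent vector $u$, uniform
on $[-\alpha s\sqrt K,\alpha s\sqrt K]^D$. Under $P$ it has no effect on the
run. Define
\[
\xi_n^\circ=\xi_n-\mathbf 1_{\{n\le K\}}\frac u{\alpha K},\qquad
f_n^\circ(w)=\varphi_n(w)+\langle\xi_n^\circ,w\rangle ,
\]
so that the actual loss $f_n$ is exactly \eqref{eq:shift}.

Let $P'$ be the law under which $(u,\varphi,\xi^\circ)$ is distributed as
$(u,\varphi,\xi)$ is under $P$. Given $(u,\varphi)$, the two laws differ by a
translation of each of $K$ independent noise vectors. Since
$\E\|u\|^2=k\alpha^2s^2K/3$, Assumption~\ref{as:noise} gives
\[
\KL(P\|P')\le K\,\frac{\E\|u\|^2}{2s^2\alpha^2K^2}=\frac k6 .
\]

Put $\Gamma_{n,i}=s+\sup_{\mathcal B}|\partial_if_n^\circ|$. Because
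$|u_i|/(\alpha K)\le s$, we have $|g_{n,i}|\le\Gamma_{n,i}$ and
$\E_P\Gamma_{n,i}\le G+2s$. Under $P'$, the vector $u$ is independent of
$(f_n^\circ)$. We may therefore apply Lemmas~\ref{lem:count}
and~\ref{lem:shift} conditionally on these losses, with
$p=1/(2\alpha s\sqrt K)$. This yields
\[
\E_{P'}e^X\le1,\qquad X=\theta\sum_{i\in D}t_i-\sum_{i\in D}\ln Z_i .
\]
Each $Z_i$ is bounded away from zero and has finite $P$-mean, so $X$ is
$P$-integrable. The Donsker--Varadhan inequality
$\E_PX\le\KL(P\|P')+\ln\E_{P'}e^X$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:dv}
\theta\sum_{i\in D}\E_Pt_i\le\frac k6+\sum_{i\in D}\ln\E_PZ_i .
\end{equation}

\paragraph{Constants.}
By \eqref{eq:geom} and \eqref{eq:K},
\begin{align*}
\sum_{n\ge1}e^{\theta n}\gamma(n)
&\le e^{\theta K}\Bigl(K(1+\ln K)+\frac{1+\Lambda}r\Bigr)\\
&\le\frac8{7r}\Bigl(\frac{1+2\Lambda}8+1+\Lambda\Bigr)
\le\frac{10(1+\Lambda)}{7r}.
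\end{align*}
The term of $Z_i$ containing $\Delta$ tends to zero as $N\to\infty$. Using
$K^{-1/2}\le4\sqrt{\alpha L}$ and $1/r\le3/(\alpha\kappa)$, we get
\[
\limsup_{N\to\infty}\E_PZ_i
\le\frac{3(G+2s)}{s\sqrt K}\cdot\frac{10(1+\Lambda)}{7r}
\le\frac{360}7\,\frac{(G+2s)\sqrt L}{s\kappa\sqrt\alpha}\,(1+\Lambda).
\]
Since $\frac{360}7e^{1/6}<64$, letting $N\to\infty$ in \eqref{eq:dv} proves
\eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:decoded}}

Condition on the data and on every initial weight except the $i$th. Let $x,x'$
be two values of $w_{0,i}$ for which $\tau_i>n$. We claim that, through step
$n$, the two runs have the same code vectors and the same latent weights in
all coordinates other than $i$.

This holds at step $0$. If it holds through step $j-1$, the runs have the same
$\psi_j$ and $S_{j-1}$, so the other coordinates receive the same update.
Weight $i$ keeps the code $\zneg$ in both runs. The claim follows by induction.

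For $j\le n$, both runs satisfy
$w_{j,i}=(1+\eta)w_{j-1,i}+\alpha\psi_{j,i}$. Hence
$(1+\eta)^n|x-x'|\le2\Delta$. The set of starts with $\tau_i>n$ thus has
diameter at most $2\Delta(1+\eta)^{-n}$, which gives the tail bound. Since
$2p\Delta\ge1$,
\[
\E\tau_i\le1+\int_0^\infty\min\{1,2p\Delta(1+\eta)^{-y}\}\,dy
=1+\frac{1+\ln(2p\Delta)}{\ln(1+\eta)}.
\]
For a uniform start $2p\Delta=1$, and summing the geometric tail directly gives
\eqref{eq:uniform}. \qed

\section{Scalar Formulas and Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:ou}}

Measure space in units of $\sigma/\sqrt\kappa$ and time in units of $1/\kappa$.
Since $h^2=1$, the process $\int h\,dB$ is a Brownian motion. The three drifts
are then $\mu(x)=-x$ for BT, $-|x|$ for SZT, and $x$ for LSZ. By It\^o's
formula, the mean exit time is the solution of
\[
\tfrac12U''+\mu U'=-1,\qquad U(\pm\lambda)=0.
\]
For BT and LSZ, symmetry gives $U'(0)=0$. Two integrations give $U(0)=T_+$ and
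$U(0)=T_-$, respectively.

For SZT, put $c=U'(0)$. For $y\ge0$,
\[
U'(y)=e^{y^2}\Bigl(c-2\int_0^ye^{-x^2}dx\Bigr),\qquad
U'(-y)=e^{-y^2}\Bigl(c+2\int_0^ye^{x^2}dx\Bigr).
\]
The boundary conditions give $U(0)=T_+-cA_+=T_-+cA_-$. Eliminating $c$ gives
the stated formula.

As $\lambda\to\infty$, we have $A_-\to\sqrt\pi/2$,
$A_+\sim e^{\lambda^2}/(2\lambda)$ and $T_+/A_+\to\sqrt\pi$. The expansion
$e^{-y^2}\int_0^ye^{x^2}dx=1/(2y)+O(y^{-3})$ gives $T_-=\ln\lambda+O(1)$.
Finally,
\[
U(0)-T_-=\frac{A_-(T_+-T_-)}{A_++A_-}\longrightarrow\frac\pi2 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:trap}}

With probability $1/4$, the start lies in $[\Delta/4,3\Delta/4]$. Fix such a
start. Until the weight leaves $(0,\Delta]$, both rules agree with the
autoregression
\[
X_n=(1-\eta)X_{n-1}+\eta\Delta/2-\alpha\xi_n,\qquad X_0=w_0 .
\]
Each $X_n$ is Gaussian, with mean in $[\Delta/4,3\Delta/4]$ and variance at
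most $\alpha^2s^2/\eta=\Delta^2/\lambda^2$. Hence
$\Pr(X_n\notin(0,\Delta])\le2e^{-\lambda^2/32}$. A union bound gives
$\Pr(\tau\le y)\le2ye^{-\lambda^2/32}$ for $y\ge0$. Integrating $\Pr(\tau>y)$
shows that the mean escape time from this start is at least
$e^{\lambda^2/32}/4$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) We have $|w_{n,i}|\le e^{\eta n}|w_{0,i}|$. Therefore
$\eta\E\tau_i\ge\E\ln(\Delta/|w_{0,i}|)=1$.

(b) Clipping does not increase absolute values, so
\[
\E[w_{n,i}^2\mid\text{past}]\le(1+\eta)^2w_{n-1,i}^2+\alpha^2s^2 .
\]
Put $c=\alpha^2s^2/(2\eta+\eta^2)\le\Delta^2/(2\lambda^2)$. Then
$(1+\eta)^{-2n}(w_{n,i}^2+c)$ is a nonnegative supermartingale starting at $c$.
The maximal inequality gives $\Pr(\tau_i\le y)\le e^{2\eta y}/(2\lambda^2)$.
For $\lambda>1$,
\[
\E\tau_i\ge\int_0^{(\ln\lambda)/\eta}
\Bigl(1-\frac{e^{2\eta y}}{2\lambda^2}\Bigr)dy
\ge\frac{\ln\lambda-1/4}\eta .
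\]
For $\lambda\le1$ the claim is trivial. \qed

\section{Proof of Corollary~\ref{cor:conv}}

Let $k_j$ be the number of dormant weights at step $jM$. The process
$(w_n,q_n)$ is Markov, and Theorem~\ref{thm:main}(b) applies from every state.
Given the state at step $jM$, the remaining escape times therefore have
expected sum at most $k_j\Phi(\Lambda)/r$. This sum is at least $Mk_{j+1}$, so
$\E k_{j+1}\le e^{-1}\E k_j$. Markov's inequality gives \eqref{eq:last}.

Once no weight is dormant, the update is projected SGD. We recall the standard
estimate (see, e.g., \cite{nsw}). Put $\delta=w_{j-1}-w^\star$ and
$\chi=\nabla f_j(w^\star)-\nabla f(w^\star)$. Let $H$ be the average Hessian of
$f_j$ between $w^\star$ and $w_{j-1}$. Since
$w^\star=\operatorname{clip}(w^\star-\alpha\nabla f(w^\star))$ and
$\|H\delta\|^2\le L\,\delta^\top H\delta$,
\begin{align*}
\|w_j-w^\star\|^2&\le\|\delta-\alpha H\delta-\alpha\chi\|^2\\
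&\le\|\delta\|^2-2\alpha(1-\alpha L)\,\delta^\top H\delta
-2\alpha\langle\delta,\chi\rangle+2\alpha^2\|\chi\|^2 .
\end{align*}
The conditional mean of the right side is at most
$(1-\eta)\|\delta\|^2+2\alpha^2V$.

On the event $\max_i\tau_i\le n$, iterate this for $j=n+1,\dots,2n$, starting
from the squared diameter $4R^2d$ of $\mathcal B$. On the complementary event,
use the squared diameter and \eqref{eq:last}. Adding the two contributions
gives \eqref{eq:conv}. \qed

\end{document}
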